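# Separating GNN Inference from LTL_f Inference with Two Latches

Claude

*Autonomous unpublished manuscript*

## Abstract

`GLTLf` learns formulae of *linear temporal logic on finite traces* (LTL_f) by training a graph neural network (GNN) with triangular, bounded weights and then interpreting its parameters. Every formula has such a network. We ask the converse: if one of these networks classifies all traces with a positive margin, is there a formula to interpret? In exact arithmetic, the answer depends on the *latches*, the neurons of self-weight 1. If no latch depends on another, an equivalent formula exists, and it is computable from rational weights and a known margin. Our main result is that two latches break this, even when every output is exactly 0 or 1. The language can be non-regular, the existence of an equivalent formula is $\Sigma^0_2$-complete, and the smallest such formula has no computable size bound. These results hold for both activations of `GLTLf`, the truncated ReLU and its leaky variant. For the truncated ReLU, we also construct one network with six latches and Boolean outputs against which the accuracy of every fixed formula tends to $1/2$ on random traces of growing length.

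## Introduction

We study whether a neural trace classifier can be turned back into an LTL_f formula. Luo et al. (2022) showed that every formula is simulated by a small GNN. Their system `GLTLf` trains a GNN of the same shape, with triangular matrices and self-weights in $[0,1]$, and reads a formula off the parameters. They report that the formula is markedly less accurate than the network, and see in this gap room for better interpretation methods.

It is natural to ask whether *any* method could close the gap. A network whose outputs crowd around the decision threshold cannot be expected to express a formula, so we consider networks that keep a positive margin on all traces. There are two reasons to expect a formula then. Firstly, the state is bounded and no neuron amplifies its own errors. This resembles the theorem of Rabin (1963) that a probabilistic automaton with an isolated threshold accepts a regular language. Secondly, triangular networks with nonnegative self-weights cannot count modulo an integer, and such counting is all that separates regular languages from LTL_f.

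Existing results leave the question open. Characterizations of related networks assume regularity, an identity letter, or finite precision (Knorozova and Ronca 2024a,b; Sarrof, Veitsman, and Hahn 2024). The standard simulations of machines use expanding feedback or unbounded states (Siegelmann and Sontag 1995; Alsmann and Lange 2025), and the constraints of `GLTLf` exclude both.

In this paper, we find where the expectation fails, assuming exact arithmetic throughout. Call a neuron a *latch* if its self-weight is 1, the value that encodes *until*. Rabin's argument extends to networks with a margin in which no latch depends on another (Theorem 1). With two latches, however, a network with Boolean outputs can verify the runs of any two-counter machine (Theorem 2). Hence a formula may not exist, and when it exists it cannot in general be computed (Corollary 1).

The difficulty is that a network can amplify a tiny signal only slowly, so a trace that ends halfway through the amplification destroys the margin. We make the trace certify that enough time remains. It contains a countdown, which is checked by the same slow mechanism. This is not circular, because the *last* mistake is always followed by a correct countdown, long enough to amplify that mistake.

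Based on this construction, we show that even approximate interpretation can fail. For the truncated ReLU, there is a network with Boolean outputs that no fixed formula predicts better than chance, in the limit of long random traces (Theorem 3).

## Preliminaries

**Notation.** Let $\mathbb P$ be a finite set of atomic propositions and $\Sigma=2^{\mathbb P}$. The classifier processes a trace $s_0,\dots,s_n$ backwards, so we identify the trace with the nonempty *word* $s_n\cdots s_0$. Time $t$ refers to the $t$-th letter of this word. We write $v^+=\max(v,0)$ and $\mathsf{clip}(v)=v^+-(v-1)^+$, and use the maximum norm.

**Linear temporal logic.** LTL_f formulae are built from $\mathbb P$ and $\top$ with $\neg$, $\wedge$, $\mathsf X$ and $\mathsf U$ (De Giacomo and Vardi 2013). A language $K$ is *aperiodic* if, for some $m$, we have $uv^mw\in K\iff uv^{m+1}w\in K$ for all $u,v,w$. We use the theorem of Schützenberger, McNaughton, Papert and Kamp (see Diekert and Gastin 2008): a set of traces is LTL_f-definable if and only if it is regular and aperiodic, and a formula is then computable from an automaton. Both properties are invariant under reversal.

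**Trace classifiers.** Fix a rational $\alpha\in[0,1/2)$ and let
$$\sigma(v)=\alpha v+(1-\alpha)\,\mathsf{clip}(v).$$
Luo et al. (2022) use the truncated ReLU ($\alpha=0$) in their theorem and the leaky variant ($\alpha=0.1$) in training. The function $\sigma$ is nondecreasing and 1-Lipschitz.

A *network* has neurons $x_1,\dots,x_L$, all zero at time 0. The first $|\mathbb P|$ are *inputs* and hold the truth values in the current letter. The others satisfy
$$x_j(t)=\sigma\Big(a_jx_j(t-1)+\sum_{k<j}\big(C_{jk}x_k(t)+A_{jk}x_k(t-1)\big)+b_j\Big),\tag{1}$$
where $C_{jk}\in[-1,2]$ and $a_j,A_{jk}\in[0,1]$. This is the classifier of `GLTLf` with the masked entries zero and the range constraints met: by triangularity, its $L$ inner iterations per letter end in the solution of (1). Neuron $j$ is a *latch* if its *self-weight* $a_j$ is 1.

The *output* on $w$ is $x_L(|w|)$, and $w$ is accepted if the output is at least $1/2$. A network has *margin* $\gamma>0$ if the outputs on any accepted word and any rejected word differ by at least $\gamma$. It is *Boolean* if all outputs lie in $\{0,1\}$, and *rational* if all parameters are rational. A vector is *reachable* if some nonempty word leads to it.

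## Related Work

**Learning temporal logic formulae.** Walke et al. (2021) obtain formulae by discretizing a recurrent filter. Wan et al. (2024) identify *faithful* parameter assignments of a network, which correspond one-to-one to formulae. We ask instead what can be said when only the input-output behavior is known to be crisp.

**Recurrent cascades.** Equation (1) describes a recurrent neural cascade. Knorozova and Ronca (2024a) showed that the *regular* languages of tanh cascades with positive self-weights are the star-free ones. They later proved regularity in the presence of an identity letter, and left non-regular languages and other activations open (Knorozova and Ronca 2024b). Sarrof, Veitsman, and Hahn (2024) and Alsmann, Noori, and Lange (2026) relate state space models to star-free languages and temporal logics. Dankowiakowski and Ronca (2025) treat robust and finite-precision recurrent systems. Our Theorem 1 adapts two known ideas, Rabin's packing argument and the convergence argument of Knorozova and Ronca. Its role is to show that the number of latches in Theorem 2 is optimal.

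**Undecidability and inapproximability.** Siegelmann and Sontag (1995) simulate Turing machines by truncated-ReLU networks whose feedback loops have gain above 1. Alsmann and Lange (2025) verify counter-machine runs with state space models that store the counters as unbounded numbers. We also verify runs, but with bounded states, no expanding loop, and Boolean outputs. Eisman and Ravikumar (2005) studied languages that finite automata cannot approximate. Theorem 3 finds such a language within the constraints of `GLTLf`.

## Relationship between Flat Networks and LTL_f

We first collect the operations that networks can perform, and then identify a class of networks that corresponds exactly to LTL_f.

**Property 1.** *The reachable vectors of a network are bounded. For a rational network, a bound is computable.*

*Proof.* We have $|\sigma(v)|\le1+\alpha|v|$. If the bias and the earlier neurons contribute at most $c$ in absolute value to (1), then $|x_j(t)|\le(1+\alpha c)/(1-\alpha)$ by induction on $t$. ∎

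**Definition 1.** *A signal $f(t)$ is* available *in a network if it is a rational affine combination of the values $x_j(t)$.*

**Lemma 1.** *Let $f$ be available in a rational network. By appending neurons, one can effectively obtain:*

1. *a neuron $y(t)=\sigma(ay(t-1)+f(t))$, for any rational $a\in[0,1]$;*
2. *the available signal $f^+$;*
3. *if $0\le f\le1$, the available signal $f(t-1)$, with value 0 at $t=1$;*
4. *if $f\ge0$ and $\mu\in[0,1)$ is rational, the available signal $\Phi_\mu[f](t)=\sum_{s=1}^t\mu^{t-s}f(s)$.*

*No latch is added, except $y$ when $a=1$. No added neuron reads the previous value of an input.*

*Proof.* Let the rational number $R\ge1$ bound $|f|$ and all $|x_k|$.

(1) The neuron $\sigma(1/2+x_k/(2R))$ equals its argument, so $f$ is an affine combination of such neurons. With enough copies of each, all coefficients lie in $[-1,1]$.

(2) The neuron $\sigma(f/R)$ equals $(\alpha f+(1-\alpha)f^+)/R$.

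(3) Append $y=\sigma(f)=f$ and $y'(t)=\sigma(y(t-1))$.

(4) The neuron $y(t)=\sigma(\mu y(t-1)+(1-\mu)f(t)/R)$ stays in $[0,1]$, so it equals $(1-\mu)\Phi_\mu[f]/R$. ∎

We can therefore also obtain $|f|$ and $\mathsf{clip}(f)$. For an available Boolean signal $g$ and $0\le f\le R$, we obtain the product $gf=(f-R(1-g))^+$. Hence all Boolean functions of available Boolean signals can be made available.

**Definition 2.** *Draw an edge $k\to j$ if $k<j$ and $C_{jk}$ or $A_{jk}$ is nonzero. A neuron is* discrete *if it takes finitely many values on reachable vectors. A network is* flat *if every directed path containing two latches contains a discrete neuron.*

Intuitively, in a flat network no latch passes an analog value to another. Every network with at most one latch is flat.

**Lemma 2.** *For a flat network there are $c,\delta_0>0$ such that, for all $\delta\le\delta_0$, two reachable vectors at distance at most $\delta$ stay within $c\delta$ when they read the same word.*

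*Proof.* Let $\mathcal D$ be any set of discrete neurons that contains the inputs and meets every path containing two latches. Let $d_j(t)$ be the absolute difference in neuron $j$ after $t\ge0$ common letters. For non-inputs,
$$d_j(t)\le a_jd_j(t-1)+f_j(t),\qquad f_j(t)=2\sum_{k\to j}\big(d_k(t)+d_k(t-1)\big).$$
For small $\delta$, we prove three claims by induction on $j$:

- (i) $\sup_td_j(t)=O(\delta)$;
- (ii) if $j\in\mathcal D$, then $d_j\equiv0$;
- (iii) if $j\notin\mathcal D$ and no path outside $\mathcal D$ ending in $j$ contains a latch, then $\sum_td_j(t)=O(\delta)$.

Inputs satisfy (ii) once $\delta<1$. For other $j\in\mathcal D$, take $\delta$ so small that both $\delta$ and $\sup f_j=O(\delta)$ are below the least gap between values of $x_j$. Then $d_j(t)=0$ by induction on $t$.

Let $j\notin\mathcal D$ and $a_j<1$. Then $\sup d_j\le\delta+\sup f_j/(1-a_j)$, which gives (i). Under the hypothesis of (iii), each predecessor falls under (ii) or (iii), so $\sum d_j\le(\delta+\sum f_j)/(1-a_j)=O(\delta)$.

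Let $j\notin\mathcal D$ be a latch. By the choice of $\mathcal D$, each predecessor falls under (ii) or (iii). Thus $\sup d_j\le\delta+\sum f_j=O(\delta)$. ∎

**Lemma 3.** *If a network with a margin has a regular language, then that language is aperiodic.*

*Proof.* Run the network on $uvvv\cdots$ with $p=|v|\ge1$, and put $\Delta_j(t)=x_j(t+p)-x_j(t)$. We show that $\Delta_j(t)\to0$ by induction on $j$. This is clear for inputs. For other neurons,
$$\Delta_j(t)=\theta_t\big(a_j\Delta_j(t-1)+\eta_t\big),\qquad\theta_t\in[0,1],\quad\eta_t\to0.$$
So $\Delta_j(t)>|\eta_t|$ implies $\Delta_j(t-1)\ge\Delta_j(t)-|\eta_t|$.

Suppose that $\Delta_j(t)\ge\varepsilon>0$ for infinitely many $t$. For any $k$ and any sufficiently large such $t$, we get $\Delta_j(t-ip)\ge\varepsilon/2$ for $0\le i<k$. Summing gives $x_j(t+p)-x_j(t-(k-1)p)\ge k\varepsilon/2$, which contradicts Property 1. Negative values are symmetric.

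Reading a fixed word $w$ is a Lipschitz map. Hence the difference of the outputs on $uv^mw$ and $uv^{m+1}w$ tends to 0, and by the margin the verdict is eventually constant in $m$. By regularity, the verdict is periodic in $m$ from some $m_0$ that is independent of $u,v,w$. It is therefore constant from $m_0$ on. ∎

**Theorem 1.** *A set of traces is LTL_f-definable if and only if it is the language of a flat network with a margin. If the network is rational and no path contains two latches, an equivalent formula is computable from the network and a rational margin.*

*Proof.* Given a flat network with margin $\gamma$, choose $0<\delta\le\delta_0$ with $c\delta<\gamma$ in Lemma 2. Reachable vectors within distance $\delta$ then give the same verdict on every continuation.

Explore the reachable vectors letter by letter. Keep a new vector only if it is more than $\delta$ from all kept ones; otherwise redirect the transition to a kept vector within $\delta$. By Property 1, this ends with a finite automaton for the language. Lemma 3 yields a formula. If no path contains two latches, we can take $\mathcal D$ to be the inputs, and all constants are computable.

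Conversely, we build a Boolean neuron for each sub-formula. Lemma 1 handles $\neg$, $\wedge$ and $\mathsf X$. For $\phi_1\mathsf U\phi_2$, put $\tau=\alpha/(1-2\alpha)$ and add the latch
$$y(t)=\sigma\Big(y(t-1)+(1+\tau)\big([\phi_2]-[\neg\phi_1\wedge\neg\phi_2]\big)\Big),$$
where brackets denote current truth values. Since $\alpha(2\tau+1)=\tau$, induction shows that $y\in[1,1+\tau]$ when the sub-formula holds, and $y\in[-\tau,0]$ otherwise. Later sub-formulae use only the discrete neuron $\sigma(\mathsf{clip}(y))$, so the network is flat. For $\alpha=0$, this direction is the theorem of Luo et al. (2022). ∎

**Example 1.** *Let $\alpha=0$, and let a rational network have all self-weights in $\{0,1\}$. By induction on $j$, neuron $j$ stays in $\frac1{q_j}\mathbb Z\cap[0,1]$ for some integer $q_j$. All neurons are discrete, so the network is flat, has a margin, and has an equivalent formula.*

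## Two-Latch Construction

In this section, a *machine* $M$ is a deterministic two-counter machine in which some states are *marked*. It starts in $(q_0,0,0)$, changes each counter by at most one per step, and runs forever. Let $\mathsf{Mark}(M)$ be the set of $N\ge1$ such that the state after $N$ steps is marked. Let $\ell(N)$ be the total number of base-64 digits of $1,\dots,N$.

The construction has three phases.

1. We encode runs as words whose time stamps count down to zero.
2. We compare adjacent steps without latches. A mismatch gives a tiny positive signal.
3. We store this signal in one latch and amplify it with another.

### Converting Runs to Traces

Let $\Gamma=\{0,\dots,63\}^3$. For $0\le c,d\le i$, let $\langle i,c,d\rangle\in\Gamma^*$ list the three numbers in parallel in base 64, most significant digit first, using as many digits as $i$ has. The word $\langle0,0,0\rangle$ is empty.

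**Definition 3.** *A* row *$\rho$ describes a step $(q,c,d)\to(q',c',d')$ of $M$, not necessarily reachable, with a time stamp $i\ge c,d$. It is a word with the two tracks*
$$\mathsf{old}(\rho)=\langle i,c,d\rangle,\qquad\mathsf{new}(\rho)=\langle i+1,c',d'\rangle.$$
*If the first track is shorter, it is preceded by a blank, which is not part of $\mathsf{old}(\rho)$. Every letter also carries $q$, $q'$, a* parity *bit and a* leading *bit, all constant along the row. The first and last letters are flagged.*

**Definition 4.** *A* draft *is a concatenation $\rho_k\cdots\rho_1$ of $k\ge1$ rows such that:*

- *$\rho_j$ has parity $j\bmod2$, and is leading exactly when $j=k$;*
- *$\rho_1$ starts from $(q_0,0,0)$ with time stamp 0;*
- *the source state of $\rho_{j+1}$ is the target state of $\rho_j$;*
- *the target state of $\rho_k$ is marked.*

*It is* coherent *if $\mathsf{old}(\rho_{j+1})=\mathsf{new}(\rho_j)$ for all $j<k$.*

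In a coherent draft, $\rho_j$ is the true $j$-th step of $M$. So the coherent drafts are words $w_N$, one for each $N\in\mathsf{Mark}(M)$, and $|w_N|=\ell(N)$.

A finite automaton can check increments, decrements, zero tests and order on parallel numerals, so the drafts form an effectively regular set. Take a deterministic automaton for it, and replace each letter of a draft by the transition taken on it. Identify the transitions with distinct letters of $\Sigma$. We choose $\mathbb P$ large enough to leave two singleton letters unused, and call them $\#_0$ and $\#_1$.

Being a draft is now a local condition. Let $\mathsf{bad}(t)=0$ if letter $t$ is a transition that starts where the previous one ended, or in the initial state when $t=1$. Let $\mathsf{bad}(t)=1$ otherwise. Let $\mathsf{fin}(t)$ indicate a transition into an accepting state. Lemma 1 makes both signals available without latches. A word of length $T$ is a draft exactly when $\mathsf{bad}\equiv0$ and $\mathsf{fin}(T)=1$.

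### Comparing Adjacent Rows

For a parity $r$ and a digit triple $g\in\Gamma$, we use four indicators of the current letter, each vanishing outside rows of parity $r$:

- $\mathsf{first}^r$ marks first letters;
- $\mathsf{check}^r$ marks last letters of non-leading rows;
- $\mathsf{old}^{r,g}$ and $\mathsf{new}^{r,g}$ mark letters with $g$ on the respective track.

Put $\lambda=1/8$ and define
$$P^r=\Phi_\lambda[\mathsf{first}^r],\qquad Q^r=\Phi_{\lambda^2}[\mathsf{first}^r],$$
$$U^{r,g}=\Phi_\lambda[\mathsf{old}^{1-r,g}],\qquad V^{r,g}=\Phi_{\lambda^2}[\mathsf{new}^{r,g}P^r],$$
$$e=\mathsf{bad}+\sum_{r,g}\mathsf{check}^r\cdot\Big(|U^{r,g}-\lambda V^{r,g}|-\tfrac1{256}Q^r\Big)^+.\tag{2}$$
By Lemma 1, the signal $e\ge0$ is available without latches.

Intuitively, $U$ holds the previous row, faded by the length of the current row. The two decay rates in $V$ make the current row fade by the same factor. The term $Q$ is a tolerance that absorbs the remains of older rows.

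**Lemma 4.** *On a draft $\rho_k\cdots\rho_1$, the signal $e$ vanishes except possibly at the last letters of rows $\rho_j$ with $j<k$. There, $e=0$ if $\mathsf{old}(\rho_{j+1})=\mathsf{new}(\rho_j)$, and $e\ge64^{-|\rho_j|}/3$ otherwise.*

*Proof.* The first claim follows from (2). Let $\rho_j$ have parity $r$ and end at time $t$. Put $m=|\rho_j|$ and $n=|\rho_{j+1}|$. Fix $g$ and drop the superscripts.

Number the positions of a word from its end, starting at 0. Let $u_i$ and $v_i$ indicate that $\mathsf{old}(\rho_{j+1})$ and $\mathsf{new}(\rho_j)$, respectively, have $g$ at position $i$. They are 0 where there is no such position.

Rows of parity $1-r$ before $\rho_{j+1}$ end by time $t-m-n-1$. Hence
$$U(t)=\lambda^m\sum_iu_i\lambda^i+\eta_1,\qquad0\le\eta_1\le\tfrac87\lambda^{m+n+1}.$$

Rows of parity $r$ before $\rho_j$ end by time $t-m-n$. So for $0\le i<m$ we have $P(t-i)=\theta\lambda^{m-1-i}$, where $\theta=P(t-m+1)$ satisfies $1\le\theta\le1+\frac87\lambda^{n+1}$. Thus $\rho_j$ contributes $\theta\lambda^{m-1}\sum_iv_i\lambda^i$ to $V(t)$. Since $P\le8/7$ at all times, older rows contribute at most $\frac87\cdot\frac{64}{63}\lambda^{2(m+n)}$. Therefore
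$$\lambda V(t)=\lambda^m\sum_iv_i\lambda^i+\eta_2,$$
$$0\le\eta_2\le\big(\tfrac87\big)^2\lambda^{m+n+1}+\tfrac87\cdot\tfrac{64}{63}\lambda^{2(m+n)+1}\le2\lambda^{m+n+1}.$$
Subtracting gives
$$\Big|U(t)-\lambda V(t)-\lambda^m\sum_i(u_i-v_i)\lambda^i\Big|\le\tfrac14\lambda^{m+n}.\tag{3}$$
The most recent first letter occurred $m-1$ steps ago, so
$$\tfrac14\lambda^{2m}\le\tfrac1{256}Q(t)\le\tfrac{16}{63}\lambda^{2m}.\tag{4}$$

Suppose the two words are equal. Then $n\ge m$, because $\mathsf{new}(\rho_j)$ has exactly $m$ letters. By (3) and (4), every term of (2) vanishes.

Otherwise, let $i$ be the least position at which they differ, possibly because one has run out. Then $i\le\min(m,n)$. Choose $g$ to be a letter that one of them has at position $i$. The sum in (3) has absolute value at least $\lambda^i-\sum_{s>i}\lambda^s=\frac67\lambda^i$. Hence
$$|U(t)-\lambda V(t)|\ge\big(\tfrac67-\tfrac14\big)\lambda^{m+i}\ge\tfrac{17}{28}\lambda^{2m}.$$
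The claim follows from (4), since $\frac{17}{28}-\frac{16}{63}=\frac{89}{252}>\frac13$. ∎

### Amplifying Mismatches

We now add two latches,
$$H(t)=\sigma\big(H(t-1)+e(t)\big),\qquad S(t)=\sigma\big(S(t-1)+H(t)\big),$$
and the output neuron $\sigma\big((\mathsf{fin}-192\,S)^+\big)$. Call the resulting network $\mathcal N_M$.

**Example 2.** *Suppose that the new tracks of a draft carry the times $10^9,5000,4999,\dots,1$. The mismatch is seen at the end of the row for 5000, which has three digits. It puts at least $64^{-3}/3$ into $H$. More than $64^2$ rows remain, so $S$ reaches $1/192$.*

**Theorem 2.** *From a machine $M$ one can compute a set $\mathbb P$ and a rational Boolean network $\mathcal N_M$ with exactly two latches whose language is $\{w_N\mid N\in\mathsf{Mark}(M)\}$.*

*Proof.* Since $\sigma(v)\ge\min(1,v)$ for $v\ge0$, induction gives
$$H(t)\ge\min\Big(1,\sum_{s\le t}e(s)\Big),\qquad S(t)\ge\min\Big(1,\sum_{s\le t}H(s)\Big).\tag{5}$$
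Consider any word of length $T$.

If it is a coherent draft, then $e\equiv0$ by Lemma 4. So $H\equiv S\equiv0$, and the output is 1.

If it is not a draft, then either $\mathsf{fin}(T)=0$, or $\mathsf{bad}(t)=1$ for some $t$ and thus $S(T)\ge1$. In both cases the output is 0.

If it is an incoherent draft, take the least $j$ with $\mathsf{old}(\rho_{j+1})\ne\mathsf{new}(\rho_j)$. This is the last mismatch to be read. By minimality, $\rho_1,\dots,\rho_j$ are the true first $j$ steps of $M$. So $m=|\rho_j|$ is the number of digits of $j$, and $j\ge64^{m-1}$.

By Lemma 4 and (5), we have $H\ge64^{-m}/3$ from the last letter of $\rho_j$ onwards. This covers at least $j$ times, so $S(T)\ge64^{m-1}\cdot64^{-m}/3=1/192$. The output is 0. ∎

**Corollary 1.** *Consider rational Boolean networks with exactly two latches, with $\mathbb P$ allowed to vary.*

1. *One of them has a non-regular language.*
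2. *Deciding whether such a network has an equivalent LTL_f formula is $\Sigma^0_2$-complete, with the Boolean property taken as a promise.*
3. *For those that have an equivalent formula, no algorithm finds one, and no computable function of the network's description bounds the size of the smallest one.*

*Proof.* Since $\ell(N+1)-\ell(N)\to\infty$, the lengths of the words $w_N$ contain no infinite arithmetic progression. By pumping, the language of $\mathcal N_M$ is non-regular whenever $\mathsf{Mark}(M)$ is infinite. This proves (1). Finite languages are definable, so $\mathcal N_M$ has a formula exactly when $\mathsf{Mark}(M)$ is finite.

For (2), the statement "some formula agrees with the network on all traces" is $\Sigma^0_2$. Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete (Soare 1987). Two-counter machines simulate Turing machines (Minsky 1967), so we can compute a machine that enumerates a given set and visits a marked state once for each new element.

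For (3), let $M$ visit a marked state once if a given Turing machine halts, and never otherwise. Then $\mathcal N_M$ accepts at most one word, so it has a formula. A satisfiable formula with $s$ sub-formulae has a model of length at most $2^s$: cut between two positions where the same sub-formulae hold. A formula, or a bound on its size, would thus bound $N\le\ell(N)$ and decide halting. ∎

## Results on Random Traces

The networks above accept very few traces, so the formula $\bot$ approximates them well. We now remove this weakness. Throughout the section, $\alpha=0$.

Let $M_0$ be the machine with one marked state that never changes its counters, so that $w_N$ exists for every $N\ge1$. The *rank* of $w_N$ is the length $n$ of its leading row. The word $w_N$ has $N\ge64^{n-1}$ rows.

**Definition 5.** *Factor a word as $u_1\#_{\beta_1}u_2\#_{\beta_2}\cdots u_r\#_{\beta_r}u_{r+1}$, where the possibly empty* segments *$u_i$ contain neither* separator *$\#_0,\#_1$. A segment is* valid *if it is some $w_N$. The* winner *$u_I$ is the last valid segment of maximum rank among $u_1,\dots,u_r$, if there is one. Let $K^*$ be the set of words that have a winner and satisfy $\beta_I=1$.*

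Intuitively, the network remembers the best rank so far. Each valid segment lasts long enough to be compared with this record.

### Keeping the Record

**Lemma 5.** *For $\alpha=0$, a rational Boolean network with six latches accepts $K^*$.*

*Proof.* Let $\mathsf{sep}$ indicate a separator. Take $\mathcal N_{M_0}$ and subtract a large multiple of $\mathsf{sep}$ from the argument of every non-input neuron. This uses copies of $\mathsf{sep}$ placed before those neurons, each with weight $-1$.

As $\alpha=0$, every separator resets these neurons to 0. None of them reads the previous value of an input, so the network restarts after each separator. Its output $\mathsf{ok}$ is Boolean, and indicates that the part of the current segment read so far is valid.

Let $\mathsf{last}$ mark the last letter of a row, and $\mathsf{top}$ the last letter of a leading row. Both vanish on separators. Using Lemma 1, append
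$$\begin{aligned}
Z(t)&=\sigma\big(\tfrac1{64}Z(t-1)+\tfrac{63}{64}-\mathsf{sep}(t)\big),\\
G(t)&=\sigma\big(G(t-1)+\mathsf{top}(t)Z(t)-\mathsf{sep}(t)\big),\\
\mathsf{close}(t)&=\mathsf{sep}(t)\,\mathsf{ok}(t-1),\qquad Y(t)=\mathsf{close}(t)\,G(t-1),\\
D(t)&=\sigma\big(D(t-1)+Y(t-1)-Y(t)\big),\qquad B=D+Y,\\
J(t)&=\sigma\big(J(t-1)+\mathsf{last}(t)(B(t)-G(t))^+-\mathsf{sep}(t)\big),\\
\mathsf{win}(t)&=\big(\mathsf{close}(t)-128\,J(t-1)\big)^+.
\end{aligned}$$

The neurons $Z,G,J$ are 0 at each separator. After $k$ letters of a segment, $Z=1-64^{-k}$. In a valid segment of rank $n$, we thus have $G=1-64^{-n}$ from the end of the leading row onwards. So $Y=1-64^{-n}$ at the separator that closes such a segment, and $Y=0$ at all other times.

The equation for $D$ is the recursion of Lindley (1952). It reads $D(t)=(B(t-1)-Y(t))^+$, so $B(t)=\max(B(t-1),Y(t))$. Within a segment, therefore, $B=1-64^{-n^*}$, where $n^*$ is the largest rank of an earlier valid segment, or 0 if there is none.

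At the end of a valid segment $w_N$ of rank $n$, we get
$$J=\min\big(1,\;N(64^{-n}-64^{-n^*})^+\big).$$
This is 0 if $n\ge n^*$, and at least $1/128$ otherwise. So $\mathsf{win}$ is Boolean on every word. It equals 1 exactly at separators closing a valid segment whose rank is at least all earlier ranks. The last such segment is the winner.

Finally, append the output neuron
$$O(t)=\sigma\big(O(t-1)+\mathsf{win}(t)[\#_1]-\mathsf{win}(t)[\#_0]\big),$$
where brackets indicate the current letter. It equals $\beta_I$ if there is a winner, and 0 otherwise. The latches are $H,S,G,D,J,O$. ∎

### Accuracy Analysis

A *$\xi$-random trace* makes each proposition true at each position independently with probability $\xi$. Luo et al. (2022) sample states in this way with $\xi=1/3$.

**Theorem 3.** *For $\alpha=0$, there is a rational Boolean network with six latches that has the following property. For every $\xi\in(0,1)$ and every LTL_f formula, the probability that the formula agrees with the network on a $\xi$-random trace of length $T$ tends to $1/2$ as $T\to\infty$. The same holds for every regular language in place of the formula.*

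*Proof.* Take the network of Lemma 5. Let $K$ be a regular language, recognized by a morphism $h$ into a finite monoid. Call $h(u)$ the *type* of a segment $u$.

View the random word as a prefix of an infinite random sequence. The segments of that sequence are independent and identically distributed, and every separator-free word has positive probability. Let $2\kappa>0$ be the least probability of a possible type. Given $\varepsilon>0$, choose $n$ such that a segment has length at least $n$ with probability below $\varepsilon^2\kappa$. Call such segments *long*.

Let $\mathcal E$ be the event that, among $u_1,\dots,u_r$:

- every possible type occurs at least $\kappa r$ times;
- at most $\varepsilon^2\kappa r$ segments are long;
- some segment is valid of rank at least $n$.

Almost surely $r\to\infty$. By the strong law of large numbers, $\Pr[\mathcal E]\to1$.

Now condition on $r$, on $u_{r+1}$, on the multiset of $u_1,\dots,u_r$, and on the sequence of their types. These data determine whether $\mathcal E$ holds; suppose it does. The two separators are equally likely, so all words compatible with the data are equally likely. Hence $\beta=(\beta_1,\dots,\beta_r)$ is uniform and independent of the arrangement of the segments, and segments of the same type are exchangeable.

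The index $I$ depends only on the arrangement, and the winner is long. So $\omega_i=\Pr[I=i]$ is at most the fraction of long segments among those of type $h(u_i)$. This gives $\omega_i\le\varepsilon^2$.

Write verdicts as $\pm1$. Since all types are fixed, the verdict of $K$ is a function $f(\beta)$. The verdict of the network is $\chi_I$, where $\chi_i=2\beta_i-1$. The $\chi_i$ are orthonormal, so Cauchy–Schwarz gives
$$\big|\mathbb E[f\chi_I]\big|=\Big|\mathbb E\Big[f\sum_i\omega_i\chi_i\Big]\Big|\le\Big(\sum_i\omega_i^2\Big)^{1/2}\le\varepsilon.$$
Removing the conditioning, the probability of agreement is within $\varepsilon/2+\Pr[\neg\mathcal E]$ of $1/2$. As $\varepsilon$ was arbitrary, the theorem follows. ∎

Taking the formula $\top$ shows that the two classes are asymptotically balanced. On long random traces labeled by this network, the network is always right, while every fixed formula does as well as a coin.

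## Conclusions and Future Work

For the classifiers of `GLTLf` in exact arithmetic, a margin guarantees an equivalent LTL_f formula when there is at most one latch, and more generally when the network is flat. With two latches, even Boolean outputs guarantee neither that a formula exists nor that an existing one can be found. With six latches and the truncated ReLU, every formula can be asymptotically at chance. An interpretation method that is always exact must therefore restrict the architecture further, and Theorem 1 gives one restriction that loses no formula.

These results concern what the architecture can express. They do not show that gradient descent finds such networks, or that this effect causes the gap measured on short traces. We have not proved Theorem 3 for the leaky activation, which lacks the exact resets that our proof uses. Future work may settle that case and determine whether two latches already suffice on random traces.
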